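# Estimation from Private Supervision with Adaptive Linear Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear-moment estimator of Raghunathan, Frostig, Duchi and Liang (2016) fits a structured model from locally private reports. Its guarantee is asymptotic, covers only models without inputs, and depends on the inverse Fisher information. We remove all three restrictions by letting the moments adapt to earlier reports. For any conditional random field with $d$ features, scores bounded by $R$, and an arbitrary distribution of public inputs, we obtain total variation error $O(d\sqrt{\log R/(n\alpha^2)})$ from $n$ users at privacy level $\alpha$, once $n\alpha^2\ge d^2\log^3R$. This is minimax optimal up to a constant. A second, polynomial-time estimator also protects the inputs, at the cost of a factor $\sqrt d$ and logarithms. Adaptivity is necessary: on Ising models, fixed mechanisms have minimax rate $n^{-1/4}$ up to stretched-exponential sample sizes.

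## 1. Introduction

Suppose we want to fit a structured predictor to labels that users will reveal only through a privacy mechanism. Raghunathan et al. (2016) proposed to estimate the sufficient statistics from the reports and then solve the usual convex program. Their main result (Proposition 2, specialized to two mechanisms in their Theorems 1 and 2) gives the asymptotic variance of this estimator and of maximum marginal likelihood. They left open the design of optimal mechanisms for structured models.

There are two obstacles. First, their variance contains the inverse Fisher information twice, and this matrix can be very badly conditioned. Second, their analysis takes the input to be empty. In a conditional model every input has its own partition function and its own relevant scale, and it may be seen only once.

In this paper, we overcome both by reweighting the model. Each user reports features that have been centered and shrunk into the unit ball. These are linear moments of another exponential family, so they still give a concave objective. The only missing quantity is the average weight, one number per input, and we show that it can be forecast with few mistakes.

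Section 3 gives the resulting finite-sample bound, and Section 4 gives a faster method that also hides the inputs. Section 5 proves that the first bound is optimal, which answers the design question in the minimax sense. It also shows that no fixed mechanism comes close, even when paired with marginal likelihood.

## 2. Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive absolute constants that may change from line to line. Throughout, $0<\alpha\le1$ and $R\ge9$.

**Model.** Let $\mathcal Y$ be finite and
$$p_\theta(y\mid x)=\exp\{\theta^\top\phi(x,y)-A(\theta;x)\}.$$
The parameter lies in a known compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior, on which $|\theta^\top\phi(x,y)|\le R$. Users hold i.i.d. pairs $(x,y)$, where $x$ has an arbitrary unknown law and $y\sim p_{\theta^*}(\cdot\mid x)$ for some $\theta^*\in\Theta$. We measure error by
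$$\operatorname{err}(\theta)=\mathbb E_x\Delta_x(\theta,\theta^*),\qquad \Delta_x(\theta,\theta')=\operatorname{TV}\big(p_\theta(\cdot\mid x),p_{\theta'}(\cdot\mid x)\big).$$

**Learning from private supervision.** Each user reports once, through a channel $S$ whose output probabilities change by a factor of at most $e^\alpha$ when the private data change. Inputs are public except in Section 4. A protocol is *adaptive* if a channel may depend on earlier reports, and *fixed* otherwise. Both kinds may use public randomness.

**Fixed linear moments.** Let $x$ be empty, $\mathcal I=\operatorname{Cov}[\phi(y)]$, and $\mathbb E[\beta(o)\mid y]=\phi(y)$ for the report $o$. The asymptotic variances found by Raghunathan et al. are
$$\Sigma_{\rm marg}=(\mathcal I-\mathbb E\operatorname{Cov}[\phi\mid o])^{-1},\qquad \Sigma_{\rm mom}=\mathcal I^{-1}+\mathcal I^{-1}\,\mathbb E\operatorname{Cov}[\beta\mid y]\,\mathcal I^{-1}.\tag{1}$$

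**Releasing a vector.** We use the mechanism of Duchi et al. (2018) in one-bit form. To release $v$ in the unit ball of $\mathbb R^k$, draw a public uniform unit vector $e$. The user sends $b\in\{\pm1\}$ with mean $\tanh(\alpha/4)\|v\|\operatorname{sign}(e^\top v)$. This is $\alpha/2$-private, and $\beta=B_kbe$ satisfies
$$\mathbb E\beta=v,\qquad \|\beta\|=B_k=\frac1{\tanh(\alpha/4)\,\mathbb E|e_1|}\le\frac{C\sqrt k}{\alpha}.\tag{2}$$
Each user below makes at most two releases, so both of our protocols are $\alpha$-private.

## 3. Learning with public inputs

**Theorem 1 (public inputs).** *Let $\xi=d\sqrt{\log R/(n\alpha^2)}$. For every model as above, there is an adaptive $\alpha$-private protocol with $n$ users such that*
$$\mathbb E\operatorname{err}(\hat\theta)\le C(\xi+\xi^2\log R)$$
*for every $\theta^*\in\Theta$ and every input distribution.*

The first term dominates once $n\alpha^2\ge d^2\log^3R$. Unlike (1), the bound does not involve the Fisher information. It is also independent of $|\mathcal Y|$ and of the graph structure.

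### 3.1 Reweighted moments

We run phases with $\epsilon=1/2,1/4,\dots$ on fresh users and return the output of the last completed phase. Each phase starts from the previous output $\theta_0$, initially any point of $\Theta$. For a small absolute constant $\gamma$, set
$$\zeta=\frac\gamma R,\qquad \eta=\frac{\gamma\alpha^2\epsilon}{d(1+\epsilon\log R)},\qquad T=\Big\lceil\frac{d\log(1/\zeta)}{\gamma\eta\epsilon}\Big\rceil .$$

**Initial weights.** Take the inputs of $M=\lceil d/\epsilon^2\rceil$ users. For each, simulate independent $y_i,y_i'\sim p_{\theta_0}(\cdot\mid x_i)$ and put $\psi_i=\phi(x_i,y_i)-\phi(x_i,y_i')$. Let $\pi_1$ have density proportional to $e^{-U}$ on $\Theta$, where
$$U(\theta)=\frac{d}{R\epsilon M}\sum_i|(\theta-\theta_0)^\top\psi_i|.$$

**Supervision.** In round $t=1,\dots,T$, let $\theta_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$. Observe a new user's input $x_t$, which we suppress, and write $p=p_{\theta_t}$. For a scale $\sigma>0$ and a center $\bar\phi$, define
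$$z(y)=\Sigma_t^{1/2}(\phi(y)-\bar\phi),\qquad \tau(y)^2=\mathbb E_{\theta\sim\pi_1}\big[((\theta-\theta_t)^\top(\phi(y)-\bar\phi))^2\big],$$
$$\rho(y)=\sqrt{\sigma^2+\|z(y)\|^2+\zeta^2\tau(y)^2}.$$
Choose $\bar\phi$ to minimize $\mathbb E_p\rho$. This objective is strictly convex and coercive, so $\bar\phi$ is unique and continuous in $\sigma$. With $\nu\propto p/\rho$, its first-order condition reads
$$\bar\phi=\mathbb E_\nu\phi,\qquad\text{equivalently}\qquad \mathbb E_p[z/\rho]=0.\tag{3}$$
The user releases $z(y)/\rho(y)$ as $\beta$ and $\sigma/\rho(y)$ as $\beta'$.

**Choosing the scale.** Let $\kappa_\theta=\mathbb E_{p_\theta}[\sigma/\rho]$. It is continuous in $\sigma$ and tends to $1$ as $\sigma\to\infty$. Let $\sigma_0$ be the largest $\sigma\ge\epsilon$ with $\kappa_{\theta_t}\le1/2$, or $\epsilon$ if there is none. We always take $\sigma\ge\sigma_0$, so $\kappa_{\theta_t}\ge1/2$ and $\nu\le2p$.

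Fix a $1/40$-net $\mathcal N$ of $\Theta$ in the seminorm $\sup_{x,y}|\theta^\top\phi(x,y)|$, with $|\mathcal N|\le(CR)^d$. Each $\theta\in\mathcal N$ holds wealth $\omega(\theta)$, equal to $1/|\mathcal N|$ at the start of the phase, and places the stake
$$s_\theta=\operatorname{sign}(\kappa_\theta-\tfrac12)\,\big(|\kappa_\theta-\tfrac12|-\tfrac1{10}\big)_+ .$$
If $\sum\omega(\theta)s_\theta\ge0$ at $\sigma_0$, take $\sigma=\sigma_0$ and shrink the positive stakes by a common factor until the sum is zero. Otherwise take the least $\sigma>\sigma_0$ at which the sum vanishes.

After the report, multiply $\omega(\theta)$ by $1+\lambda s_\theta(\beta'-1/2)$, where $\lambda=1/(160B_1^2)$. Wealths stay positive and sum to one.

**Estimation.** Write $w=\Sigma_t^{-1/2}(\theta-\theta_t)$ and define
$$\Lambda(w)=\log\mathbb E_\nu e^{w^\top z},\qquad h(w)=\inf_{v\in\mathbb R^d}\Big\{\frac{\Lambda(v/2)}\sigma+\|w-v\|\Big\}.$$
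Both functions are convex. By (3), $0\le h(w)\le\min\{\Lambda(w/2)/\sigma,\|w\|\}$. Update
$$\pi_{t+1}\propto\pi_te^{\eta G},\qquad G(w)=w^\top\beta-h(w)/8 .$$
Every $\pi_t$ is therefore log-concave. The phase outputs $\theta_t$ for a uniformly random $t\le T$.

### 3.2 Analysis

Linear images of log-concave laws are log-concave. A real log-concave $X$ with mean zero and variance one has density at most one, $\mathbb P(X\ge0)\ge1/e$, and $\mathbb P(|X|>s)\le e^{1-s}$ (Lovász and Vempala, 2007, Section 5). In particular, $\mathbb P(X\ge1/10)\ge1/4$. We also use the variational inequality
$$\mathbb E_qF\le\operatorname{KL}(q\|q')+\log\mathbb E_{q'}e^F.\tag{4}$$

Fix a phase and condition on $\theta_0$. Until $\gamma$ is fixed at the end, constants do not depend on it. Write $p^*,\kappa^*,w^*$ for the values at $\theta^*$.

Call a round *bad* if $\kappa^*<1/4$, or if $\sigma>\sigma_0$ and $\kappa^*>3/4$. Otherwise call it *good*. The indicator $\iota_t$ of a bad round is determined before the user reports. Let $\mathbb E_t$ condition on the past and on $x_t$.

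**Lemma 1 (few bad rounds).** *With probability at least $1-\epsilon$, $\ \eta\sum_t\iota_t\le C$.*

*Proof.* Let $\theta^\circ$ be a net point nearest to $\theta^*$, and let $s$ be its stake. Since $|\log(p_{\theta^\circ}/p^*)|\le1/20$, we have $|\kappa_{\theta^\circ}-\kappa^*|\le1/20$. Hence $s(\kappa^*-1/2)\ge|s|/20$ in every round, and $|s|\ge1/10$ in bad rounds.

Use $1/(1+a)\le1-a+2a^2$ for $|a|\le1/2$, together with $|\beta'-1/2|\le2B_1$ and $|s|\le1/2$:
$$\mathbb E_t\frac1{1+\lambda s(\beta'-1/2)}\le1-\frac{\lambda|s|}{40}\le e^{-\lambda\iota_t/400}.$$
Thus $\exp(\lambda\sum\iota_t/400)/\omega(\theta^\circ)$ is a supermartingale that starts at $|\mathcal N|$. As $\omega\le1$, Markov's inequality gives $\sum\iota_t\le C(d\log R+\log(1/\epsilon))/\alpha^2$ with probability at least $1-\epsilon$. Multiply by $\eta$. ∎

Now let $g=w^{*\top}z$ and $\nu^*=\nu e^{g-\Lambda(w^*)}\propto p^*/\rho$. Define
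$$J=\frac{\mathbb E_{\nu^*}g}{\sigma}=\frac{\operatorname{KL}(\nu^*\|\nu)+\Lambda(w^*)}\sigma,\qquad P=\mathbb E_{\pi_t}\min\{1,h\},$$
and put $\bar\tau=\mathbb E_p\tau$ and $\Delta_t=\operatorname{TV}(p,p^*)$.

**Lemma 2 (error forces progress).** *If $\gamma$ is small enough, every good round satisfies*
$$\Delta_t\le C(J+P+\epsilon+\zeta\bar\tau).$$

Here $J$ measures how much weight the update adds at $\theta^*$, and $P$ measures how much it removes overall. The lemma says that a poor prediction makes one of them large.

*Proof.* Let $H(s)=s^2/(1+|s|)$, which is 1-Lipschitz. We have
$$H(s)\le s(1-e^{-s}),\qquad H(s)\le2(e^s-1-s),\qquad H(s_+)\le2\log(e^s-s).\tag{5}$$
These follow from $1-e^{-a}\ge a/(1+a)\ge H'(a)/2$ for $a\ge0$, the last two by integration. Below, $q$ is either $p$ or $p^*$, and $\nu_q$ is correspondingly $\nu$ or $\nu^*$. Since $\sigma\le\rho$, every $F\ge0$ satisfies
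$$\mathbb E_q[F/\rho]\le\mathbb E_{\nu_q}[F]/\sigma.\tag{6}$$

*Step 1: the true score.* By (3), $\mathbb E_{\nu^*}[ge^{-g}]=0$, so (5) gives $\mathbb E_{\nu^*}H(g)\le\sigma J$. Put $\Lambda^*=\Lambda(w^*)\le\sigma J$. If $\Lambda^*\le1$, then $\mathbb E_\nu H(g)\le2(e^{\Lambda^*}-1)\le4\Lambda^*$. If $\Lambda^*>1$, Jensen's inequality gives
$$\mathbb E_\nu H(g)\le\mathbb E_\nu|g|=2\mathbb E_\nu g_+\le2\log(1+e^{\Lambda^*})\le4\Lambda^*.$$
By (6), $\mathbb E_q[H(g)/\rho]\le4J$ for both $q$.

*Step 2: the spread.* By (3), $\mathbb E_\nu[e^{v^\top z}-v^\top z]=e^{\Lambda(v)}$ for all $v$. Apply (4) to $\nu_q$ and $\nu$ with $F=\log(e^{v^\top z}-v^\top z)$ and $v=w/2$. With (5) and (6), this gives
$$\tfrac12\mathbb E_q\big[H((w^\top z/2)_+)/\rho\big]\le J+\Lambda(w/2)/\sigma .$$
The left side is 1-Lipschitz in $w$, because $\|z\|\le\rho$. We may therefore replace $\Lambda(w/2)/\sigma$ by $h(w)$. The left side is also at least
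$$\tfrac1{800}\,\mathbb E_q\big[\mathbf 1\{w^\top z\ge\|z\|/10\}\,H(\|z\|)/\rho\big].$$
This quantity is at most one, so it is at most $J+\min\{1,h(w)\}$. Under $\pi_t$, the vector $w$ is isotropic and log-concave. Averaging over it gives $\mathbb E_q[H(\|z\|)/\rho]\le C(J+P)$.

*Step 3: the scale.* On the event $E=\{\sigma/\rho\le7/8\}$ we have $\rho\le3\max\{\|z\|,\zeta\tau\}$, so
$$\min\{1,\rho\}\le18H(\|z\|)/\rho+3\zeta\tau .$$
Since $\tau\le4R$, we have $\mathbb E_q\tau\le\bar\tau+4R\Delta_t$. Thus, for both $q$,
$$\mathbb E_q[\mathbf 1_E\min\{1,\rho\}]\le K:=C(J+P+\zeta\bar\tau+\gamma\Delta_t).$$
In a good round, either $\sigma=\epsilon$ or one of the two $q$ has $\mathbb E_q[\sigma/\rho]\le3/4$. In the second case $q(E)\ge1/7$, and so $\min\{1,\sigma\}\le7K$. Outside $E$ we have $\rho\le2\sigma$. Hence $\mathbb E_q\min\{1,\rho\}\le C(K+\epsilon)$ for both $q$.

*Step 4: total variation.* Write $p^*=pe^g/Z$. If $Z\le1$, then $\Delta_t\le\mathbb E_p(1-e^g)_+$. Otherwise $\Delta_t\le\mathbb E_{p^*}(1-e^{-g})_+$. Both integrands are at most
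$$\min\{1,|g|\}\le2H(g)/\rho+\min\{1,\rho\}.$$
Apply Steps 1 and 3, and absorb the term $C\gamma\Delta_t$. ∎

Let $\pi^*$ be the law of $(1-\zeta^2)\theta^*+\zeta^2\theta'$ with $\theta'\sim\pi_1$. Our potential is $V_t=\operatorname{KL}(\pi^*\|\pi_t)$. The next lemma is proved in Appendix A.

**Lemma 3 (initial weights).** *We have $\mathbb EV_1\le2d\log(1/\zeta)+Cd\operatorname{err}(\theta_0)/\epsilon$. In every round, $\bar\tau\le CR(\Delta_t+\Xi_t)$ for some $\Xi_t\ge0$ with $\mathbb E\,\Xi_t\le C\epsilon+\operatorname{err}(\theta_0)$.*

*Proof of Theorem 1.* The update gives
$$V_{t+1}=V_t-\eta\,\mathbb E_{\pi^*}G+\log\mathbb E_{\pi_t}e^{\eta G}.$$
To bound the last term, replace $h$ by $\min\{1,h\}$ and use $e^a\le1+a+a^2e^{|a|}$. For small $\gamma$ we have $\eta B_d\le1/2$, so the log-concave tail bound yields
$$\log\mathbb E_{\pi_t}e^{\eta G}\le-\eta P/8+C\eta^2B_d^2\le-\eta P/8+C\eta\epsilon .$$

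Under $\pi^*$, we have $w=(1-\zeta^2)w^*+\zeta^2w'$ with $\mathbb E(w'^\top z)^2=\tau^2$. Also $w^{*\top}\mathbb E_t\beta=\kappa^*J$. By (3) and $\tau/\rho\le1/\zeta$,
$$\mathbb E_t\mathbb E_{\pi^*}[w^\top\beta]\ge(1-\zeta^2)\kappa^*J-2\zeta\Delta_t .$$
Convexity gives $\Lambda(w/2)\le\frac12\Lambda(w^*)+\frac12\Lambda(\zeta^2w')$. Since $|\zeta^2w'^\top z|\le4R\zeta^2\le1$, we have $\Lambda(\zeta^2w')\le\zeta^4\mathbb E_\nu(w'^\top z)^2$. Moreover, $\mathbb E_\nu\tau^2/\sigma\le2\mathbb E_p[\tau^2/\rho]\le2\bar\tau/\zeta$. Hence $\mathbb E_{\pi^*}h\le J/2+\zeta\bar\tau$, and in a good round
$$\mathbb E_t\mathbb E_{\pi^*}G\ge J/8-2\zeta\Delta_t-\zeta\bar\tau .$$

In a bad round we use $h\le\|w\|$ instead. A $1/2$-net of the unit sphere gives $\mathbb E_{\pi_t}e^{\|w\|/4}\le C5^d$, so (4) gives $\mathbb E_{\pi^*}h\le C(d+V_t)$.

Combining these bounds with Lemmas 2 and 3, for small $\gamma$ every round satisfies
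$$\mathbb E_tV_{t+1}\le V_t-c\eta\Delta_t+C\eta(\epsilon+\gamma\Xi_t)+C_1\eta\iota_t(d+V_t),$$
with $C_1$ absolute. Let $D_t=\prod_{s\le t}(1+C_1\eta\iota_s)^{-1}$. Then
$$\mathbb E_t[D_t(d+V_{t+1})]\le D_{t-1}(d+V_t)-c\eta D_t\Delta_t+C\eta(\epsilon+\gamma\Xi_t).$$
Sum over $t$. By Lemma 1, $D_T\ge c$ outside an event of probability $\epsilon$. Therefore
$$\frac1T\sum_t\mathbb E\Delta_t\le C\Big(\frac{d+\mathbb EV_1}{\eta T}+\epsilon+\gamma\operatorname{err}(\theta_0)\Big)\le C\epsilon+C\gamma\operatorname{err}(\theta_0).$$
The left side is the expected error of the output, because $x_t$ is independent of $\theta_t$.

Now fix $\gamma$ so that $C\gamma\le1/4$. By induction, the expected error after $k$ phases is at most $C2^{-k}$. These phases use at most $Cd^2\alpha^{-2}(4^k+2^k\log R)\log R$ users. If phase $k+1$ does not fit within $n$ users, then $2^{-k}\le C(\xi+\xi^2\log R)$. ∎

## 4. Learning with private inputs

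The net $\mathcal N$ makes the preceding estimator exponential in $d$. We now give a noisy ellipsoid method that uses $O(d^3)$ arithmetic operations and one sample from the model per user. It evaluates no partition function and never sees $x$.

**Estimation.** Start from $\theta_1=0$ and $W_1=10R\,I$, and let $\eta=c\alpha/\sqrt{dn}$. User $t$ draws $y'\sim p_{\theta_t}(\cdot\mid x)$ and forms
$$z=W_t^\top(\phi(x,y)-\phi(x,y')),\qquad u=z/\|z\|,\qquad m=\min\{1,\|z\|\},$$
with $u=0$ if $z=0$. The user releases $u$ as $\beta$, and $muu^\top\in\mathbb R^{d^2}$ as $\Gamma$. Update
$$W_{t+1}=W_t(I-\eta\Gamma),\qquad\theta_{t+1}=\theta_t+3\eta W_{t+1}\beta .$$
Return $\theta_t$ for a uniformly random $t\le n$.

**Theorem 2 (private inputs).** *Suppose $\|\phi\|\le1$ and $\|\theta^*\|\le R$. This protocol is $\alpha$-private for the pair $(x,y)$, and with probability at least $0.9$,*
$$\operatorname{err}(\hat\theta)\le\frac{Cd^{3/2}\log(Rn)}{\alpha\sqrt n}.$$

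The proof shows that the ellipsoid defined by $(\theta_t,W_t)$ keeps containing $\theta^*$, while it shrinks at a rate at least proportional to the error.

*Proof.* We may assume $n\ge d$, so that $\|\eta\Gamma\|\le1/2$. Let $w_t=W_t^{-1}(\theta^*-\theta_t)$, and let $t_0$ be the first time $\|w_t\|>1$. Fix $t<t_0$, condition on the past, and put $g=w_t^\top z$ and $Q=\mathbb E[muu^\top]$.

Swapping $y$ and $y'$ multiplies the probability of the pair by $e^{-g}$ and negates $g$ and $u$. Since $|\tanh(g/2)|\ge\frac13\min\{1,|g|\}\ge\frac13m|w_t^\top u|$,
$$\mathbb E[w_t^\top u]=\mathbb E[\tanh(g/2)\,w_t^\top u]\ge\tfrac13w_t^\top Qw_t.\tag{7}$$
The total variation distance between the pair and its swap bounds the distance between their first coordinates. Thus
$$\operatorname{err}(\theta_t)\le\mathbb E|\tanh(g/2)|\le\mathbb Em.\tag{8}$$

We have $w_{t+1}=(I-\eta\Gamma)^{-1}w_t-3\eta\beta$. Expanding the inverse gives
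$$\|w_{t+1}\|^2\le\|w_t\|^2+2\eta w_t^\top\Gamma w_t-6\eta w_t^\top\beta+C\eta^2\big(\|\Gamma w_t\|^2+\|\Gamma^\top w_t\|^2+\|\beta\|^2\big).$$
Up to sign, $\Gamma$ has a uniform direction, so $\mathbb E\Gamma\Gamma^\top=\mathbb E\Gamma^\top\Gamma=(B_{d^2}^2/d)I$. By (7), the expected increase of $\|w_t\|^2$ is at most $C\eta^2d/\alpha^2$. Since $\|w_1\|^2\le0.01$, stopping at $t_0$ gives $\mathbb P(t_0\le n)\le0.05$ for small $c$.

Next let $\Phi_t=\log\det(I+8n^2W_tW_t^\top)\ge0$ and $\Pi=I-(I+8n^2W_t^\top W_t)^{-1}$. If $\|z\|\ge1/n$, then $\|W_t^{-\top}u\|\le2n$, so $u^\top\Pi u\ge1/2$. Concavity of $\log\det$ gives
$$\mathbb E\Phi_{t+1}\le\Phi_t-2\eta\operatorname{tr}(\Pi Q)+\eta^2B_{d^2}^2\le\Phi_t-\eta(\mathbb Em-1/n)+Cd/n .$$
Summing and using (8), we get $\eta n\,\mathbb E[\operatorname{err}(\hat\theta)\mathbf 1\{t_0>n\}]\le Cd\log(Rn)$. Markov's inequality completes the proof. ∎

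## 5. The limits of private supervision

We first show that no adaptive mechanism improves the leading term of Theorem 1. The lower bounds in this section are proved in Appendix B.

**Theorem 3 (adaptive mechanisms).** *For all $d\ge2$, $R$, $n$ and $\alpha$, there is a model as in Section 2 on which every adaptive $\alpha$-private protocol and every estimator have worst-case expected error at least $c\min\{1,\xi\}$.*

We now return to (1). If $\sqrt n(\hat\theta-\theta^*)$ converges in law to $Z\sim\mathcal N(0,\Sigma)$, the limit law of $\sqrt n\operatorname{err}(\hat\theta)$ has mean
$$\operatorname{Err}(\Sigma)=\tfrac12\mathbb E|Z^\top(\phi(y)-\mathbb E\phi)|.$$
We set it to $\infty$ when the relevant information matrix is singular. Consider Ising models, with $x$ empty, $y\in\{0,1\}^L$, $\phi(y)=(y_iy_j)_{i\le j}$ and $\Theta=\{\|\theta\|_1\le R\}$.

**Theorem 4 (fixed mechanisms).** *There are absolute constants $c,C$ such that the following hold for $L\ge C$ and $R\ge CL^3$.*

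*(a) For every $\alpha$-private channel, some $\theta^*$ in the interior of $\Theta$ has*
$$\operatorname{Err}(\Sigma_{\rm mom})\ge\operatorname{Err}(\Sigma_{\rm marg})\ge\exp(L^c)/\alpha .$$

*(b) If $1\le n\alpha^2\le\exp(L^c)$, every fixed $\alpha$-private protocol and every estimator have worst-case expected error at least*
$$c\min\Big\{1,\Big(\frac{R^2}{L^6n\alpha^2}\Big)^{1/4}\Big\}.$$

For $R=CL^3$, Theorem 1 gives $\limsup\sqrt n\,\mathbb E\operatorname{err}\le CL^2\sqrt{\log L}/\alpha$. In the worst case, it therefore improves on both estimators in (1) by a stretched-exponential factor, whichever channel they use.

Part (b) is tight up to powers of $L$. The coordinate release mechanism of Raghunathan et al. gives an estimate $\hat\mu$ with $\mathbb E\|\hat\mu-\mathbb E\phi\|^2\le CL^4/(n\alpha^2)$. The maximizer of $\hat\mu^\top\theta-A(\theta)$ over $\Theta$ has $\operatorname{KL}(p_{\theta^*}\|p_{\hat\theta})\le2R\|\hat\mu-\mathbb E\phi\|$. By Pinsker's inequality, its expected error is at most $C(R^2L^4/(n\alpha^2))^{1/4}$.

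## 6. Related work and discussion

Efficiency under local privacy has been studied by Duchi and Ruan (2024), Steinberger (2024) and Amorino and Gloter (2025). Their attainability results are asymptotic and concern scalar targets. General hypothesis selection (Pour et al., 2024) uses a number of users linear in the number of candidates, which is exponential in $d$ here.

The closest work to our upper bounds is that of Chen et al. (2025), who remove covariance conditions from private regression by dividing each feature vector by an adapted norm. We borrow that idea. Their generalized linear results have a scalar response and depend on a lower bound for the link derivative. For logistic regression with scores up to $R$, that bound is $e^{-\Theta(R)}$.

Exponential weights appear in locally private learning in Chen and Rakhlin (2025), and log-concave weights drive the bandit method of Bubeck et al. (2017). Balancing the stakes is a form of defensive forecasting (Vovk et al., 2005). Section 4 combines rescaling for halfspaces (Blum et al., 1998; Dunagan and Vempala, 2008) with a pair comparison that cancels the partition function, as in Ceylan and Gutmann (2018).

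Theorem 3 adapts the sparse distributions of Acharya et al. (2021). Separations between fixed and adaptive protocols are known for classification (Kasiviswanathan et al., 2011; Daniely and Feldman, 2019; Dagan and Feldman, 2020). Theorem 4 gives one for a well-specified pairwise model and identifies the exponent. Its proof uses the pattern matrices of Sherstov (2011) and an iterated form of Kilian's (1988) randomization, in the spirit of private circuits (Ishai et al., 2003).

Our results assume a well-specified model and $\alpha\le1$. We do not know whether the rate of Theorem 1 is attainable in polynomial time, or whether its second term is needed. We also do not prove that Theorem 2 is optimal.

## References

- Acharya, Kairouz, Liu, Sun (2021). Estimating sparse discrete distributions under local privacy and communication constraints. arXiv:2011.00083.
- Amorino, Gloter (2025). Factorization by extremal privacy mechanisms. arXiv:2507.21769.
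- Barrington (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*.
- Blum, Frieze, Kannan, Vempala (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*.
- Bubeck, Lee, Eldan (2017). Kernel-based methods for bandit convex optimization. *STOC*.
- Ceylan, Gutmann (2018). Conditional noise-contrastive estimation of unnormalised models. *ICML*.
- Chen, Li, Rakhlin, Simchi-Levi (2025). Beyond covariance matrix. arXiv:2502.13115.
- Chen, Rakhlin (2025). Decision making in changing environments. arXiv:2501.14928.
- Dagan, Feldman (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
- Daniely, Feldman (2019). Locally private learning without interaction requires separation. *NeurIPS*.
- Duchi, Jordan, Wainwright (2018). Minimax optimal procedures for locally private estimation. *JASA*.
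- Duchi, Ruan (2024). The right complexity measure in locally private estimation. *Ann. Statist.*
- Dunagan, Vempala (2008). A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*
- Ishai, Sahai, Wagner (2003). Private circuits. *CRYPTO*.
- Kasiviswanathan, Lee, Nissim, Raskhodnikova, Smith (2011). What can we learn privately? *SIAM J. Comput.*
- Kilian (1988). Founding cryptography on oblivious transfer. *STOC*.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- Pour, Ashtiani, Asoodeh (2024). Sample-optimal locally private hypothesis selection and the provable benefits of interactivity. *COLT*.
- Raghunathan, Frostig, Duchi, Liang (2016). Estimation from indirect supervision with linear moments. arXiv:1608.03100.
- Sherstov (2011). The pattern matrix method. *SIAM J. Comput.*
- Steinberger (2024). Efficiency in local differential privacy. *Ann. Statist.*
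- Vovk, Takemura, Shafer (2005). Defensive forecasting. *AISTATS*.

## A. Details of the initial weights

*Proof of Lemma 3.* Let $N_x(v)=\mathbb E|v^\top(\phi(x,y)-\phi(x,y'))|$ for independent $y,y'\sim p_{\theta_0}(\cdot\mid x)$, and let $N=\mathbb E_xN_x$. Log-likelihood ratios within $\Theta$ are bounded by $4R$, and $|s|\le(1+|s|)|e^s-1|$. Hence, for $\theta\in\Theta$,
$$N_x(\theta-\theta_0)\le CR\,\Delta_x(\theta,\theta_0).\tag{9}$$
A change of variables and the convexity of $U\ge0$ give $V_1\le2d\log(1/\zeta)+U(\theta^*)$. Taking expectations and using (9) proves the first claim.

In polar coordinates around $\theta_0$, the law of $U$ under $\pi_1$ on each ray is either a point mass at zero or a Gamma$(d)$ law truncated from above. So $\mathbb E_{\pi_1}U\le d$. Symmetrization, contraction, and Cauchy–Schwarz in the seminorm of $\mathbb E\psi_1\psi_1^\top$ give
$$\mathbb E\sup_{\theta\in\Theta}\big[N(\theta-\theta_0)-R\epsilon U(\theta)/d\big]\le8R\sqrt{d/M}\le8R\epsilon .$$
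Thus $\Xi_t=\mathbb E_{\pi_1}N_{x_t}(\theta-\theta_0)/R+\Delta_{x_t}(\theta_0,\theta^*)$ has mean at most $9\epsilon+\operatorname{err}(\theta_0)$.

The density bound for log-concave laws implies $(\mathbb EX^2)^{1/2}\le5\,\mathbb E|X|$ for every real log-concave $X$. With (3) and $\nu\le2p$, we get
$$\bar\tau\le10\,\mathbb E_{\pi_1}\mathbb E_{y,y'\sim p}|(\theta-\theta_t)^\top(\phi(y)-\phi(y'))|.$$
Replacing $p$ by $p_{\theta_0}$ costs at most $CR\Delta_{x_t}(\theta_t,\theta_0)$. By (9), so does then replacing $\theta-\theta_t$ by $\theta-\theta_0$. The triangle inequality for $\Delta_{x_t}$ finishes the proof. ∎

## B. Details of the lower bounds

We use a standard contraction bound (cf. Duchi et al., 2018). For an $\alpha$-private $S$, fix $y_0$ and let $S_0=S(\cdot\mid y_0)$. The density of $S(\cdot\mid y)$ with respect to $S_0$ is at least $e^{-\alpha}$ and has the form $1+(e^\alpha-1)f_o(y)$ with $|f_o|\le1$. So for any distribution $p$ and any signed measure $D$ of total mass zero,
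$$\int\frac{(SD)^2}{Sp}\le9\alpha^2\int\langle D,f_o\rangle^2\,S_0(do).\tag{10}$$
For $D=p'-p$, the left side bounds $\operatorname{KL}(Sp'\|Sp)$.

### B.1 Adaptive mechanisms

*Proof of Theorem 3.* Let $x$ be empty, $k=\lfloor d/2\rfloor$ and $M=\lfloor\sqrt R\rfloor\ge3$. Output $(j,l)\in[k]\times\mathbb Z_M$ has features $(\cos\frac{2\pi l}M,\sin\frac{2\pi l}M)$ in the $j$th coordinate pair and zeros elsewhere. Add some outputs whose features are all zero. Let $\Theta$ be a product of discs of radius $R$, with a dummy coordinate if $d$ is odd.

For $v\in\mathbb Z_M^k$, put the $j$th pair of parameters at radius $R$ and angle $2\pi v_j/M$. Each block $j$ then has the same mass $\epsilon/k$, whatever $v$ is. By choosing the number of zero outputs, we can arrange $\epsilon\in[\epsilon_0/2,\epsilon_0]$, where
$$\epsilon_0=\min\Big\{1,\;k\sqrt{\log M/(360n\alpha^2)}\Big\}.$$
Since $R(1-\cos\frac{2\pi l}M)\ge8l^2$ for $|l|\le M/2$, the output $(j,v_j)$ carries at least $0.99$ of its block.

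Draw $v$ uniformly. Changing $v_j$ moves the distribution by at most $2\epsilon/k$ in $\ell_1$. By (10), the chain rule and convexity of KL, the mutual information between $v_j$ and the transcript, given the other coordinates, is at most $36n\alpha^2\epsilon^2/k^2\le0.1\log M$. By Fano's inequality, any guess of $v_j$ fails with probability at least $1/4$.

Guess the most likely output of block $j$ under the estimate. Each failure contributes at least $0.49\epsilon/k$ to the total variation error, so the expected error is at least $c\epsilon$. ∎

### B.2 An Ising model that hides a bit

Write $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 4.** *For each $k\ge1$ there are $\ell\le(Ck)^C$, a quadratic $F:\{0,1\}^\ell\to\mathbb Z_{\ge0}$ of weight at most $C\ell^2$, and an affine $g$ of weight at most $C\ell2^k$, with the following property. If $z$ is uniform on the zeros of $F$, then $g(z)$ is a uniform sign and*
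$$|\mathbb E[g\chi_I]|\le2^{-k}\quad\text{whenever }|I|\le2k .$$

*Proof.* Let $r=2k+1$. A string $a$ lists the binary digits of integers $X_1,\dots,X_r<2^k$ and $X_0<2^{k+\lceil\log_2r\rceil}$. Accept $a$ if $b=X_0-\sum_{i\ge1}X_i\in\{0,1\}$, and put $g=2b-1$.

For a uniform accepted string, $b,X_1,\dots,X_r$ are independent and uniform. Any $2k$ digits miss some $X_i$ with $i\ge1$ entirely. Given the other summands, changing $b$ shifts the uniform variable $X_0$ by one. So the law of these digits changes by at most $2^{-k}$ in total variation, and any function of them bounded by one has correlation at most $2^{-k}$ with $g$.

Acceptance is in NC¹. By Barrington's theorem (1989), there are polynomially many elements $s_1(a),\dots,s_M(a)$ of $S_5$, each depending on one digit, whose product is the identity exactly when $a$ is accepted. We may assume $M\ge3$.

Take the cylinder grid $\mathbb Z_M\times\{0,\dots,r\}$, with edges directed rightward and upward. A labeling of its edges by $S_5$ is *valid for $a$* if:

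- the bottom edge from $(j-1,0)$ to $(j,0)$ has label $s_j(a)$;
- every top edge has the identity label;
- the two directed paths around each square have equal products.

Working down from the top, every valid labeling has the form $\Gamma(u)^{-1}\Gamma(u')$ on edges $u\to u'$, for a unique vertex function $\Gamma$ equal to the identity on the top row. The bottom row forces $a$ to be accepted and $\Gamma(j,0)=\Gamma(0,0)P_j$, where $P_j=s_1\cdots s_j$. The value $\Gamma(0,0)$ and the interior rows are free. All accepted strings thus have the same number of valid labelings.

Let $z$ consist of $a$ and one indicator for each square and each labeling of it that satisfies the third condition. For each square, put $(1-\sum\text{indicators})^2$ into $F$. Add the product of any two indicators that disagree on a shared edge. Add each indicator that violates the top condition. Add each bottom indicator times the affine function of one digit that flags a violation. The zeros of $F$ are exactly the accepted strings paired with valid labelings.

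Now let $|I|\le2k$. Mark the digits in $I$, and the digit read by $s_j$ whenever $I$ involves a square in column $j$. At most $2k$ digits are marked. Some layer of squares, between rows $l$ and $l+1$, is not involved in $I$.

Suppose accepted strings $a,a'$ agree on the marked digits, and have partial products $P_j,P_j'$. In rows $0,\dots,l$, multiply $\Gamma(j,\cdot)$ on the left by
$$c_j=\Gamma(0,0)P_j'P_j^{-1}\Gamma(0,0)^{-1}.$$
This is a bijection from the valid labelings for $a$ to those for $a'$. It fixes every square above the unused layer. It also fixes every involved square below that layer, because $s_j(a)=s_j(a')$ implies $c_{j-1}=c_j$. Hence $\mathbb E[\chi_I\mid a]$ depends only on the marked digits, and the correlation bound above applies. ∎

### B.3 Fixed mechanisms

*Proof of Theorem 4.* For small $c$ and large $L$, Lemma 4 applies with $2\ell\le L$ for every $k\le\lceil2L^c\rceil$. Assign two coordinates of $y$ to each bit of $z$. A uniformly random key $v$ selects one coordinate from each pair and decides whether to flip it. This defines $z_v(y)$, and we put $F_v=F\circ z_v$ and $g_v=g\circ z_v$. Let $\mu_v$ be uniform on $\{F_v=0\}$, and let $D_v=g_v\mu_v$.

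For any $f$ with $|f|\le1$, we claim that
$$\mathbb E_v\langle D_v,f\rangle^2\le\max_I2^{-|I|}\,\mathbb E[g\chi_I]^2\le4^{-k}.\tag{11}$$
To see this, expand $f$ in characters. Only characters supported on the selected coordinates contribute, and averaging over the flips removes all cross terms. A character with one coordinate in each pair indexed by $I$ is selected with probability $2^{-|I|}$. Parseval's identity gives the first inequality, and Lemma 4 gives the second.

Let $G=CL2^k$ bound the weight of $g_v$. For $|t|\le\epsilon\le1$, define
$$p_{v,t}\propto\exp\{-(\epsilon G+5L)F_v+tg_v\}.$$
This is an Ising model with $\|\theta\|_1\le C_0L^3(1+\epsilon2^k)$, for an absolute $C_0$. Its mass outside $\{F_v=0\}$ is at most $2^Le^{-5L}\le2^{-6L}$. Conditioned on that set, it equals $\mu_v+\tanh(t)D_v$.

*Part (a).* Take $k=\lceil2L^c\rceil$, $\epsilon=0$ and $p=p_{v,0}$. Choose $u$ so that $u^\top\phi-g_v$ is constant, and put $\dot p=(g_v-\mathbb E_pg_v)p$. Then $\|\dot p-D_v\|_1\le4G2^{-6L}\le2^{-k}$, so $\|\dot p\|_1\ge1/2$. By (10) and (11), some key satisfies
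$$u^\top\Sigma_{\rm marg}^{-1}u=\int\frac{(S\dot p)^2}{Sp}\le C\alpha^24^{-k}.$$
Cauchy–Schwarz gives $\Sigma_{\rm marg}\succeq uu^\top/(u^\top\Sigma_{\rm marg}^{-1}u)$. Since $\operatorname{Err}$ is monotone, $\operatorname{Err}(\Sigma_{\rm marg})\ge c2^k/\alpha\ge\exp(L^c)/\alpha$.

Finally, $\operatorname{Cov}(\beta(o),\mathbb E[\phi\mid o])=\mathcal I$. The matrix Cauchy–Schwarz inequality then gives $\Sigma_{\rm mom}\succeq\Sigma_{\rm marg}$.

*Part (b).* Let $N=n\alpha^2$ and $R'=R/(2C_0L^3)\ge1$. For a small constant $c_0$, put $\epsilon=c_0\min\{1,\sqrt{R'}N^{-1/4}\}$. Let $k\ge1$ be least with $2^k\ge\epsilon\sqrt N/c_0$. Then $k\le\lceil2L^c\rceil$, $\epsilon\ge2^{-L}$ and $\epsilon2^k\le R'$. In particular, both $p_{v,\epsilon}$ and $p_{v,-\epsilon}$ belong to the model.

Their difference is within $4\cdot2^{-6L}$ of $2\tanh(\epsilon)D_v$ in $\ell_1$, so their total variation distance is at least $\epsilon/2$. Given the public randomness, the reports are independent and the channels do not depend on $v$. By (10) and (11), the KL divergence between the two transcript laws, averaged over $v$, is at most
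$$CN\epsilon^24^{-k}\le Cc_0^2\le\tfrac12 .$$
Fix a key for which the divergence is at most $1/2$. By Pinsker's inequality and Le Cam's two-point bound, the expected error is at least $\epsilon/8$ under one of the two distributions. ∎
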